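# Decision Making Based on Noisy Utility Assessments: Sharp Exponents for the Perturbation Tolerance on a Uniform Grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to a logarithmic factor, the smallest perturbation tolerance that noisy utility assessments can support. An increasing concave utility function of one attribute is assessed twice on a uniform grid with $n$ steps, with independent centered sub-Gaussian errors. The decision problem has $J$ variables, affine outcomes, and at most $K$ scenarios. We seek a decision whose true expected utility reaches the robust optimal value over the $L^2$ perturbation region centered at the unknown true utility. Let $M=\min\{K,n^{1/5}\}$. We construct a polyhedral utility set whose maximin decision meets this target for every true utility, within $1/n$ and with probability at least $1-1/n$, at a tolerance of order
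$$n^{-1/2}\min\{J,M\}^{2/5}M^{1/10}(\log n)^{7/5}.$$
For Gaussian errors of fixed variance and $M$ above an absolute constant, a portfolio problem shows that no decision rule improves this order by more than the logarithmic factor. For fixed $J$ and unrestricted $K$, the optimal exponent is therefore $12/25$. Under the same conditions, a confidence region built without regard to the decision problem cannot certify a tolerance below the order $n^{-2/5}$.

**Key Words:** Expected Utility Maximization, Preference Robust Optimization, Nonparametric Perturbation, Noisy Elicitation, Adaptive Inference

## 1 Introduction

Expected utility maximization requires a utility function, which has to be obtained by questioning the decision maker. The answers are unreliable and often contradict one another (Hershey and Schoemaker (1985)). Preference robust optimization responds by maximizing the worst expected utility over a set of plausible utility functions. The set may come from pairwise comparisons (Armbruster and Delage (2015)) or from a neighborhood of a reference function (Hu (2013), Hu and Stepanyan (2017), and Liu et al. (2021)). Guo and Xu (2021) studied the statistical robustness of such models. Chen and Liu (2026) fitted a utility function by maximum likelihood to choices with response errors and related the fit to robust decisions.

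Hu (2013) proposed the model
$$V(u,\epsilon):=\max_{x\in\mathcal X}f(x;u,\epsilon),\tag{1}$$
with the inner problem
$$f(x;u,\epsilon):=\min_{v\in\mathcal U(u,\epsilon)}\big\{F(x,v):=\mathbb E[v(\xi(x))]\big\}.\tag{2}$$
Here $\xi(x)$ is the random outcome of decision $x$, and $\mathcal U(u,\epsilon)$ consists of the normalized increasing concave functions within $L^2$ distance $\epsilon$ of a reference $u$. Hu showed that the price of perturbation is concave in $\epsilon$ and gave a second-order cone reformulation. The tolerance $\epsilon$ is meant to absorb elicitation errors, but its size is left to the user.

We ask what tolerance a noisy questionnaire is worth. Let $u$ be the true utility. Using only the answers, we want to choose $\hat x$ so that, whatever $u$ is,
$$F(\hat x,u)\ \ge\ V(u,\epsilon)\quad\text{with high probability.}\tag{3}$$
The loss from not knowing $u$ is then at most the price of perturbation of the particular problem at hand. This benchmark has an intrinsic meaning. With Gaussian errors at $n$ points, no valid confidence bound can reliably certify more than $f(x;u,\epsilon)$ with $\epsilon$ of order $n^{-1/2}$, for any $u$ and any $x$ (Proposition 2.3). In the other direction, a concave function can be estimated with $L^2$ error of order $n^{-2/5}$, up to logarithms (Guntuboyina and Sen (2015)), so a ball around the estimate gives (3) with that tolerance.

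The optimal tolerance lies between these two orders. Suppose that the questions are equally spaced, that $\xi(x)$ is affine in $x\in\mathbb R^J$, and that it takes at most $K$ values. Put
$$M:=\min\{K,n^{1/5}\},\qquad \epsilon_*:=n^{-1/2}\min\{J,M\}^{2/5}M^{1/10}.\tag{4}$$
For independent sub-Gaussian errors, we attain (3), within an additive $1/n$, with $\epsilon$ of order $\epsilon_*(\log n)^{7/5}$ (Theorem 4.1). For Gaussian errors and $M$ above an absolute constant, no rule attains it with a small multiple of $\epsilon_*$ (Theorem 5.3). For unrestricted $K$ and $J\le n^{1/5}$ we have $\epsilon_*=J^{2/5}n^{-12/25}$, which reaches $n^{-2/5}$ only at $J=n^{1/5}$. Our rule is itself a maximin rule, over a utility set tailored to the decision problem. A confidence region needs this tailoring in order to certify the optimal tolerance (Corollary 5.4).

The closest earlier work is statistical. Problem (2) defines a modulus of continuity of the kind used by Donoho (1994) and Armstrong and Kolesár (2018) to obtain optimal confidence bounds for linear functionals. For the value of a concave function at one point, Cai et al. (2013) constructed a single confidence interval that is within a constant factor of the best possible at every function. Dümbgen (2003) constructed adaptive confidence bands. In our terms, these two results concern sure outcomes. Averaging a band over a lottery gives up the cancellation of errors between its outcomes. We determine how much of that cancellation can be recovered. For a single lottery, the cost of adapting to the unknown utility is a factor $M^{1/10}$, up to logarithms.

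Several ingredients are borrowed. We use interval constraints as in Dümbgen (2003) and Davies et al. (2009), local scale selection in the manner of Lepski et al. (1997), and the stopping rule of Calderón and Zygmund (1952). The lower bound combines sparse mixtures (Ingster (1997)) with Assouad's method (see Tsybakov (2009)). Maximizing a lower confidence bound is the pessimism principle (see e.g. Jin et al. (2021)). The idea of calibrating an ambiguity set to the optimization problem is familiar from distributionally robust optimization (Lam (2019) and Duchi et al. (2021)).

Section 2 describes the perturbation region and the data. Section 3 constructs the utility set and proves (3) for finitely many decisions. Section 4 treats continuous decision sets. Section 5 presents the portfolio problem that gives the lower bounds.

## 2 Perturbation region

We measure wealth in units of the grid spacing, so outcomes lie in $\Theta:=[0,n]$, where $n\ge3$ is an integer. Let $\mathfrak U$ be the set of continuous nondecreasing concave functions $v$ on $\Theta$ with $v(0)=0$ and $v(n)=1$. Write $\langle a,b\rangle:=\sum_{i=0}^n a(i)b(i)$ and $\|a\|:=\langle a,a\rangle^{1/2}$. The cardinality of a set $I$ is $|I|$. The letter $C$ denotes absolute constants, which may change from line to line.

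For the uniform measure on $\{1,\dots,n\}$, the perturbation region is
$$\mathcal U(u,\epsilon):=\{v\in\mathfrak U:\ \|v-u\|\le\epsilon\sqrt n\}.$$
Hu (2013) also imposes a power-function envelope and a symmetry condition. We take their parameters large enough to make both redundant.

The true utility is $u\in\mathfrak U$. The questionnaire is answered twice, and the answers need not be monotone or concave. Our upper bounds use the first assumption below. Our lower bounds use the second, which is a special case.

(A1). We observe $y_i=u(i)+Z_i$ and $y_i'=u(i)+Z_i'$ for $i=0,\dots,n$. The errors are independent, and each error $Z$ satisfies $\mathbb E e^{sZ}\le e^{s^2/2}$ for all real $s$.

(A2). The errors in (A1) have the distribution $N(0,\sigma^2)$, with $0<\sigma\le1$.

Independent unbiased answers with values in $[0,1]$ satisfy (A1) by Hoeffding's lemma.

Each lottery $\xi(x)$ takes at most $K$ values in $\Theta$. We allow $K=\infty$, meaning that the distribution is arbitrary. Define the grid weights
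$$P_x(i):=\mathbb E\big[(1-|\xi(x)-i|)_+\big].$$
At most $2K$ of them are nonzero. The linear interpolant $\bar v$ of $v\in\mathfrak U$ on the grid belongs to $\mathfrak U$, lies below $v$, and satisfies $F(x,\bar v)=\langle P_x,v\rangle$. Hence
$$\min_{v\in\mathcal V}F(x,v)=\min_{v\in\mathcal V}\langle P_x,v\rangle\tag{5}$$
for every nonempty $\mathcal V\subseteq\mathfrak U$ defined by closed conditions on grid values.

We call a function $c\ge0$ a *dent* if $u-c\in\mathfrak U$. For nonnegative grid weights $P$ and $r\ge0$, let
$$\Pi(P,r):=\sup\{\langle P,c\rangle:\ c\text{ is a dent},\ \|c\|\le r\}.$$
By (5),
$$f(x;u,\epsilon)\le\langle P_x,u\rangle-\Pi(P_x,\epsilon\sqrt n).\tag{6}$$
Our upper bound will match each statistical error with a dent that lowers expected utility by at least as much. The next two results provide the tools.

**Proposition 2.1**

1. *If $c$ is a dent, so is $\theta c$ for $\theta\in[0,1]$. The pointwise maximum of finitely many dents $c_k$ is a dent, with squared norm at most $\sum_k\|c_k\|^2$.*
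2. *$\Pi(P+P',r+r')\ge\Pi(P,r)+\Pi(P',r')$.*
3. *Let $\Pi:=\Pi(P,r)>0$ and $G\ge0$. If a dent $c$ satisfies $\langle P,c\rangle\ge4G$ and $\|c\|^2\le r^2G/\Pi$, then $G\le\Pi/4$.*

Proof: Part 1 holds because $\mathfrak U$ is closed under convex combinations and finite minima. Part 2 follows by taking the maximum of two dents. For part 3, suppose that $4G>\Pi$, and let $\theta=\min\{1,\Pi/(2G)\}$. Then $\|\theta c\|^2\le\theta r^2G/\Pi\le r^2$, while $\langle P,\theta c\rangle\ge\min\{4G,2\Pi\}>\Pi$. This contradicts the definition of $\Pi$. $\square$

Let $d(i):=\min\{i,n-i\}$, and define
$$\Delta(i,w):=u(i)-\tfrac12\big(u(i-w)+u(i+w)\big),\qquad 0\le w\le d(i).$$
This function is convex in $w$, vanishes at $w=0$, and takes values in $[0,1]$. In particular, $\Delta(i,w)/w$ is nondecreasing.

**Lemma 2.2** *Let $w\le d(i)$ be a positive integer, and let $0\le8g\le\Delta(i,w)$. There is a dent $c$ such that $c(t)\ge4g$ for $|t-i|\le w/2$ and $\|c\|^2\le512wg^2$.*

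Proof: Assume $g>0$. Replacing $u$ by its chord on $[i-w,i+w]$ produces a dent. On that interval the dent is concave, vanishes at both ends, and equals $\Delta(i,w)$ at the center. It is therefore at most $2\Delta(i,w)$ everywhere and at least $\Delta(i,w)/2$ on the middle half. Multiply it by $8g/\Delta(i,w)$. The result is at most $16g$ and is nonzero at fewer than $2w$ grid points. $\square$

We next explain the role of (2) as a benchmark. The proof is the standard two-point argument (compare Donoho (1994) and Armstrong and Kolesár (2018)). Let $\zeta_\alpha$ be the upper $\alpha$-quantile of the standard normal distribution, where $\alpha<1/2$.

**Proposition 2.3** *Suppose that Assumption (A2) holds, and fix $x$. Let $L$ be a statistic with $\Pr_v\{L\le F(x,v)\}\ge1-\alpha$ for all $v\in\mathfrak U$. Then, for every $u\in\mathfrak U$,*
$$\Pr_u\{L>f(x;u,\epsilon_0)\}\le\tfrac12,\qquad \epsilon_0:=\sigma\zeta_\alpha/\sqrt{2n}.$$

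Proof: Let $v$ attain $f(x;u,\epsilon_0)$. The event has probability at most $\alpha$ under $v$. The mean vectors of the data under $u$ and $v$ are at distance at most $\epsilon_0\sqrt{2n}=\sigma\zeta_\alpha$. The Neyman–Pearson lemma bounds the probability under $u$ by $1/2$. $\square$

## 3 Model with a finite decision set

Throughout this section $\mathcal X$ is finite and Assumption (A1) holds. Put
$$\rho:=4\sqrt{\log n},\qquad A:=2^{10},\qquad z:=\sqrt{2\log(4n^3|\mathcal X|)}.$$
An *interval* is a set of consecutive grid points. It is *dyadic* if it has the form $\{qh,\dots,(q+1)h-1\}$ with $q$ an integer and $h\in\{1,2,4,\dots\}$.

We construct the utility set in three steps. The first round of answers locates windows on which $u$ is nearly affine. We then spread each lottery over smaller windows, whose sizes depend on how its mass is concentrated. The second round is used to evaluate the spread lotteries.

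*Step 1: scales and blocks.* For $2h\le d(i)$, let
$$S(i,h):=\frac1{2h}\sum_{j=0}^{h-1}\big(y'_{i+j}+y'_{i-j}-y'_{i+h+j}-y'_{i-h-j}\big).$$
For $0<i<n$, let $h(i)$ be the first $h\in\{1,2,4,\dots\}$ such that
$$Ah>d(i)\qquad\text{or}\qquad S(i,2h)>3\rho/\sqrt{2h},$$
with the first condition checked first. Call $i$ a *boundary point* if $Ah(i)>d(i)$, and an *interior point* otherwise. A *block* $B$ of scale $h_B$ is the set of all interior points with $h(i)=h_B$ in one dyadic interval $I_B$ of length $h_B$, provided this set is nonempty. The blocks partition the interior points.

*Step 2: test vectors.* Fix $P=P_x$ and $\lambda>0$. A dyadic interval $I\subseteq I_B$ is *loaded* for $B$ if
$$\lambda\,P(I\cap B)\,h_B^{3/2}\ge\rho|I|^2.\tag{7}$$
The block $B$ is *heavy* if $I_B$ is loaded, and *light* otherwise. The *cells* of a light block $B$ are its maximal loaded intervals, together with the singletons of $B$ that lie in no loaded interval. We write a cell as a pair $(B,I)$. The sets $I\cap B$ partition $B$.

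For each loaded cell and each $i\in I\cap B$, spread the mass $P(i)$ uniformly over $\{i-|I|,\dots,i+|I|\}$. Leave the mass of the other cells in place. Let $\nu(x,\lambda)$ be the vector obtained in this way from all light blocks. If $P^{\rm light}$ is the restriction of $P$ to the light blocks, Jensen's inequality gives
$$\langle P^{\rm light},v\rangle\ge\langle\nu(x,\lambda),v\rangle\qquad\text{for all }v\in\mathfrak U.\tag{8}$$

Let $\mathcal N:=\{\nu(x,\lambda):x\in\mathcal X,\ \lambda>0\}$. For fixed $x$, the vector $\nu(x,\lambda)$ depends only on the set of loaded pairs $(B,I)$. This set increases with $\lambda$ and has at most $(n-1)(1+\log_2n)$ members. Hence $|\mathcal N|\le n^2|\mathcal X|$.

*Step 3: the utility set.* Define
$$\mathcal C:=\Big\{v\in\mathfrak U:\ \sum_{i\in I}(y_i-v(i))\le\rho\sqrt{|I|}\ \text{ for every interval }I\Big\},$$
$$\widehat{\mathcal U}:=\big\{v\in\mathcal C:\ \langle\nu,y-v\rangle\le z\|\nu\|\ \text{ for every }\nu\in\mathcal N\big\}.\tag{9}$$
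Our decision $\hat x$ solves
$$\max_{x\in\mathcal X}\Big\{\hat f(x):=\min_{v\in\widehat{\mathcal U}}F(x,v)\Big\}.\tag{10}$$
If $\widehat{\mathcal U}$ is empty, we replace it by $\mathfrak U$.

Theorem 3.5 compares (10) with (1). Its proof rests on four lemmas. Let $\mathcal E$ be the event that the error sums of both rounds over every interval $I$ are at most $\rho\sqrt{|I|}$ in absolute value, and that $|\langle\nu,Z\rangle|\le z\|\nu\|$ for all $\nu\in\mathcal N$.

**Lemma 3.1** *We have $\Pr(\mathcal E)\ge1-1/n$. On $\mathcal E$, the true utility $u$ belongs to $\widehat{\mathcal U}$, and*
$$\Delta(i,h(i))\le5\rho/\sqrt{h(i)}\qquad\text{for }0<i<n,\tag{11}$$
$$\Delta(i,4h(i))\ge\rho/\sqrt{2h(i)}\qquad\text{for interior }i.\tag{12}$$

Proof: The interval bounds fail with probability at most $4(n+1)^2e^{-\rho^2/2}\le1/(2n)$. The family $\mathcal N$ depends only on $y'$, so it is independent of $Z$. The remaining bounds therefore fail with probability at most $2n^2|\mathcal X|e^{-z^2/2}=1/(2n)$. On $\mathcal E$, the function $u$ satisfies all the constraints in Step 3.

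The mean of $S(i,h)$ is $h^{-1}\sum_{j=0}^{h-1}[\Delta(i,h+j)-\Delta(i,j)]$. By convexity, it lies between $\Delta(i,h)$ and $\Delta(i,2h)$. The error of $S(i,h)$ involves four interval sums, so it is at most $2\rho/\sqrt h$ on $\mathcal E$. The stopping condition now gives (12).

If $h(i)\ge2$, the search did not stop at $h(i)/2$. Thus $S(i,h(i))\le3\rho/\sqrt{h(i)}$, which gives (11). If $h(i)=1$, then (11) follows from $\Delta\le1$. $\square$

**Lemma 3.2** *On $\mathcal E$, there are at most $Cn^{1/5}$ blocks. Consequently each $P_x$ gives positive mass to at most $CM$ blocks.*

Proof: Choose one point $i$ from each block. Consider the blocks of scale $h$ whose chosen point lies in $[2^j,2^{j+1})$. Since $Ah\le i$, there are at most $2^j/h$ of them, and each has $i-4h\ge2^{j-1}$.

Let $u'$ be the right derivative. By (12),
$$u'(i-4h)-u'(i+4h)\ge\frac{\Delta(i,4h)}{2h}\ge h^{-3/2}.$$
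The ranges $(i-4h,i+4h]$ cover any point at most nine times, and $0\le u'\le2^{1-j}$ on $[2^{j-1},n)$. The number of these blocks is therefore at most
$$\min\{2^j/h,\ 18\cdot2^{-j}h^{3/2}\}.$$
Summing over the powers of two $h$, split at $2^{4j/5}$, gives at most $C2^{j/5}$. Summing over $2^j\le n$ proves the first claim. The second follows because $P_x$ has at most $2K$ nonzero entries. $\square$

From now on, $P^b$ and $P^o$ are the restrictions of $P=P_x$ to the boundary points and the interior points. The next lemma uses only the interval constraints.

**Lemma 3.3** *On $\mathcal E$, every $v\in\mathcal C$ satisfies*
$$u(i)-v(i)\le15\rho/\sqrt{h(i)}\qquad\text{for }0<i<n,\tag{13}$$
$$\langle P^b,u-v\rangle\le\Pi(P^b,C\log n),\tag{14}$$
$$\langle P^o,u-v\rangle\le\Pi(P^o,C\sqrt M\log n).\tag{15}$$

Proof: Fix $i$ with $u(i)>v(i)$, and write $h=h(i)$. Let $\ell\ge v$ be a nondecreasing supporting line of $v$ at $i$. Since $\ell(0)\ge0$ and $\ell(n)\ge1$, the function $c_i:=(u-\ell)_+$ is a dent. It satisfies $c_i(i)=u(i)-v(i)$. We claim that, at every grid point $t$,
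$$c_i(t)\le\frac{15\rho}{\sqrt{h+|t-i|}}.\tag{16}$$

The grid points where $c_i>0$ form an interval $I$ containing $i$. On $I$, the sequence $c_i$ is positive and concave, with maximum $c^*$, say. Its sum is at least $c^*\max\{1,(|I|-1)/2\}\ge c^*|I|/3$. On the other hand,
$$\sum_{t\in I}c_i(t)\le\sum_{t\in I}(u(t)-v(t))\le2\rho\sqrt{|I|}.$$
Thus $c^*\le6\rho/\sqrt{|I|}$. If $|I|\ge h$, then $h+|t-i|\le2|I|$ on $I$, and (16) follows.

If $|I|<h$, then $\ell\ge u$ at $i\pm h$, so $\ell$ lies above the chord of $u$ between these points. As in Lemma 2.2, this gives $c^*\le2\Delta(i,h)$, which is at most $10\rho/\sqrt h$ by (11). Since $h+|t-i|\le2h$ on $I$, (16) holds in this case too. Taking $t=i$ proves (13).

Put $c_i:=0$ when $u(i)\le v(i)$. For a boundary point $i$, we have $h(i)+|t-i|\ge d(t)/A$. The maximum $c$ of the dents $c_i$ over the boundary points therefore satisfies
$$\|c\|^2\le225A\rho^2\sum_{t=1}^{n-1}\frac1{d(t)}\le C\log^2n.$$
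It dominates $u-v$ at every boundary point, which proves (14).

Similarly, (16) shows that $\max_{i\in B}c_i$ has squared norm at most
$$225\rho^2\sum_t\frac1{h_B+\operatorname{dist}(t,I_B)}\le C\log^2n.$$
Taking the maximum over the blocks with positive mass, of which there are at most $CM$, proves (15). $\square$

We now use the test vectors to reduce the factor $\sqrt M$ in (15). This is the main step.

**Lemma 3.4** *On $\mathcal E$, for every $x\in\mathcal X$ and $v\in\widehat{\mathcal U}$,*
$$\langle P^o,u-v\rangle\le\Pi\big(P^o,\ Cz^{4/5}M^{1/10}\log n\big).$$

Proof: Assume $P^o\ne0$. Let $r>0$, to be chosen at the end, and put $\Pi:=\Pi(P^o,r)$. By (12) and Lemma 2.2, $\Pi>0$. Set
$$C_1:=512\cdot15A,\qquad\lambda:=\frac{r^2}{C_1\Pi},\qquad\nu:=\nu(x,\lambda),\qquad s_B:=\frac{\rho P(B)}{\sqrt{h_B}}.$$
Although $\lambda$ depends on $u$, the vector $\nu$ belongs to $\mathcal N$. Hence $\langle\nu,u-v\rangle\le2z\|\nu\|$. By (7), $B$ is heavy exactly when $\lambda s_B\ge\rho^2$. Using (13) on the heavy blocks and (8) on the light blocks, we obtain
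$$\langle P^o,u-v\rangle\le15\sum_{B\text{ heavy}}s_B+\langle P^{\rm light}-\nu,u\rangle+2z\|\nu\|.\tag{17}$$
We bound the three terms in turn.

For the first term, define for every block
$$g_B:=\frac{15\rho}{\sqrt{h_B}}\min\Big\{1,\frac{\lambda s_B}{\rho^2}\Big\}\le\frac{15\lambda P(B)}{h_B},\qquad G_1:=\sum_BP(B)g_B.$$
For $i\in B$, (12) gives $\Delta(i,Ah_B)\ge(A/4)\rho/\sqrt{2h_B}\ge8g_B$. Apply Lemma 2.2 with $w=Ah_B$ at one point of each block, and take the maximum of the resulting dents. This gives a dent $c$ with $\langle P^o,c\rangle\ge4G_1$ and
$$\|c\|^2\le512A\sum_Bh_Bg_B^2\le C_1\lambda G_1=r^2G_1/\Pi.$$
Part 3 of Proposition 2.1 yields
$$G_1=15\sum_{B\text{ heavy}}s_B+\frac{15\lambda}{\rho^2}\sum_{B\text{ light}}s_B^2\le\frac\Pi4.\tag{18}$$

The second term is the bias caused by spreading. For a loaded cell $(B,I)$, let $g_{B,I}$ be the maximum of $\Delta(i,|I|)$ over $i\in I\cap B$. Then
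$$\langle P^{\rm light}-\nu,u\rangle\le G_2:=\sum_{\text{loaded cells}}P(I\cap B)\,g_{B,I}.$$
The monotonicity of $\Delta(i,w)/w$, together with (11) and (7), gives
$$g_{B,I}\le5\rho|I|h_B^{-3/2}\le5\lambda P(I\cap B)/|I|.$$
At a point $i$ attaining $g_{B,I}$, we have $\Delta(i,8|I|)\ge8g_{B,I}$. Apply Lemma 2.2 there with $w=8|I|$, and take the maximum over the loaded cells. The resulting dent $c$ has $\langle P^o,c\rangle\ge4G_2$ and $\|c\|^2\le512\cdot40\,\lambda G_2\le r^2G_2/\Pi$. Proposition 2.1 yields
$$G_2\le\Pi/4.\tag{19}$$

For the third term, note that a cell $(B,I)$ contributes at most $P(I\cap B)/|I|$ to each entry of $\nu$. It contributes only on $I$ and its two neighboring dyadic intervals of the same length. The interval $I$ and the scale $h_B$ determine $B$, so each entry receives contributions from at most $3(1+\log_2n)^2$ cells. By the Cauchy–Schwarz inequality,
$$\|\nu\|^2\le C\log^2n\sum_{\text{cells}}\frac{P(I\cap B)^2}{|I|}.\tag{20}$$

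Every cell satisfies $\lambda P(I\cap B)h_B^{3/2}<4\rho|I|^2$. This is immediate for an unloaded singleton. For a loaded cell, it holds because the dyadic parent of $I$ lies in $I_B$ and is not loaded. Solving for $1/|I|$ and summing over the cells of one light block gives
$$\sum_I\frac{P(I\cap B)^2}{|I|}\le\frac{2\rho^{1/2}}{\lambda^{1/2}h_B^{3/4}}\sum_IP(I\cap B)^{3/2}\le\frac{2s_B^{3/2}}{\rho\lambda^{1/2}}.$$
Hölder's inequality, Lemma 3.2, and (18) give
$$\sum_{B\text{ light}}s_B^{3/2}\le CM^{1/4}\Big(\sum_{B\text{ light}}s_B^2\Big)^{3/4}\le CM^{1/4}\Big(\frac{\rho^2\Pi}{\lambda}\Big)^{3/4}.$$
Substituting these bounds and the value of $\lambda$ in (20), we find
$$\|\nu\|^2\le C(\log n)^{9/4}M^{1/4}r^{-5/2}\,\Pi^2.$$
Take $r$ to be a sufficiently large absolute multiple of $z^{4/5}M^{1/10}\log n$. Then $2z\|\nu\|\le\Pi/2$, and (17)–(19) give $\langle P^o,u-v\rangle\le\Pi$. $\square$

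**Theorem 3.5** *Suppose that Assumption (A1) holds and $\mathcal X$ is finite. Let*
$$\epsilon:=Cn^{-1/2}\min\{\log(n|\mathcal X|),M\}^{2/5}M^{1/10}\log n,$$
*where $C$ is a sufficiently large absolute constant. For every $u\in\mathfrak U$, with probability at least $1-1/n$, we have $u\in\widehat{\mathcal U}$ and*
$$f(x;u,\epsilon)\le\hat f(x)\le F(x,u)\qquad\text{for all }x\in\mathcal X.\tag{21}$$
*On this event, $F(\hat x,u)\ge\hat f(\hat x)\ge V(u,\epsilon)$.*

Proof: We work on $\mathcal E$. Lemma 3.1 gives $u\in\widehat{\mathcal U}$, and hence the right inequality in (21).

Let $v\in\widehat{\mathcal U}$. The mass of $P_x$ at $0$ and $n$ does not contribute to $\langle P_x,u-v\rangle$. Bound the boundary part by (14), and the interior part by the better of (15) and Lemma 3.4. Since $z^2\le C\log(n|\mathcal X|)$, part 2 of Proposition 2.1 gives
$$\langle P_x,u-v\rangle\le\Pi(P_x,\epsilon\sqrt n).$$
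By (6), $\langle P_x,v\rangle\ge f(x;u,\epsilon)$. Minimizing over $v$ and using (5) proves the left inequality. The last claim follows because $\hat x$ maximizes $\hat f$. $\square$

**Remark 3.6**

1. Lemmas 3.2 and 3.3 do not involve the test vectors. Thus $\mathcal C$ alone gives (21) for all lotteries with at most $K$ values at once, with $\epsilon=C\sqrt{M/n}\,\log n$.

2. The function $\epsilon\mapsto F(x,u)-f(x;u,\epsilon)$ is nonnegative and concave, because the constraint in (2) is jointly convex in $(v,\epsilon)$ (compare Theorem 2.5 of Hu (2013)). Multiplying $\epsilon$ by $T\ge1$ therefore multiplies it by at most $T$. Take $|\mathcal X|=1$, assume (A2), and fix $\sigma$ and $\alpha$. For every utility and every lottery, the shortfall $F(x,u)-\hat f(x)$ on $\mathcal E$ is then within a factor $O(M^{1/10}(\log n)^{7/5})$ of the unavoidable shortfall in Proposition 2.3.

## 4 Model with a continuous decision set

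We now consider decision sets such as those of portfolio selection.

(A3). $\mathcal X$ is a nonempty compact subset of $\mathbb R^J$, and $\xi(x)$ is affine in $x$ in every scenario.

Equip $\mathcal X$ with the pseudometric $\mathbb E|\xi(x)-\xi(x')|$. Let $\mathcal X'$ be a maximal subset whose points are more than $1/(2n)$ apart. Construct $\widehat{\mathcal U}$ by (9) from $\mathcal X'$, and solve (10) over all of $\mathcal X$.

**Theorem 4.1** *Suppose that Assumptions (A1) and (A3) hold. Let $\epsilon:=C\epsilon_*(\log n)^{7/5}$, where $\epsilon_*$ is given in (4) and $C$ is a sufficiently large absolute constant. For every $u\in\mathfrak U$, with probability at least $1-1/n$,*
$$F(\hat x,u)\ge\hat f(\hat x)\ge V(u,\epsilon)-1/n.$$

Proof: The random variables $\xi(x)$ lie in an affine subspace of $L^1$ of dimension at most $J$, and their diameter is at most $n$. The usual volume comparison gives $|\mathcal X'|\le(1+4n^2)^J$. Hence $\log(n|\mathcal X'|)\le CJ\log n$, and Theorem 3.5 applies to $\mathcal X'$ with the stated $\epsilon$.

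The grid interpolant of any $v\in\mathfrak U$ has slopes in $[0,1]$. By (5), both $\hat f$ and $f(\cdot\,;u,\epsilon)$ are therefore 1-Lipschitz in the pseudometric. Every point of $\mathcal X$ is within $1/(2n)$ of $\mathcal X'$. On the event of Theorem 3.5, it follows that $\hat f(x)\ge f(x;u,\epsilon)-1/n$ throughout $\mathcal X$. Also $\hat f(x)\le F(x,u)$, since $u\in\widehat{\mathcal U}$. Maximizing $\hat f$ completes the proof. $\square$

**Remark 4.2** If $\mathcal X$ is convex, (10) is a concave maximization problem. Its inner problem is a linear program in the grid values with $n^{O(J)}$ constraints. This size is polynomial for fixed $J$, but we do not claim an algorithm that is polynomial in $J$. The constants and the power of $\log n$ have not been optimized.

## 5 Case Study: A Hard Portfolio Problem

We now show that the powers in (4) cannot be improved. The utility function below has small tilted pieces near a sparse set of scenarios. The tilts determine the optimal portfolio. They would be detectable if their locations were known, but the locations are hidden by the errors.

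Suppose that Assumption (A2) holds and $M\ge M_0:=4\cdot6^5$. Set
$$D:=\min\{J,\lfloor M/M_0\rfloor\},\qquad q:=4\lfloor M/(16D)\rfloor,\qquad m:=Dq,$$
$$\pi:=q^{-1/5},\qquad h:=\lfloor n/(2m)\rfloor,\qquad b:=\lfloor\pi h\rfloor,\qquad\beta:=\kappa\sigma h^{-3/2},$$
where $\kappa\in(0,1]$ is an absolute constant chosen in Lemma 5.2. These definitions give
$$q\ge6^5,\qquad\frac M8\le m\le\frac M4,\qquad h\ge\frac n{4m}\ge n^{4/5},\qquad\frac{\pi h}2\le b\le\frac h6,\qquad\beta\le\frac h{n^2}.\tag{22}$$

There are $m\le K$ equally likely scenarios, divided into $D$ consecutive groups of size $q$. Let $j(k)$ be the group of scenario $k$. Let $\eta_1,\eta_2,\dots$ repeat the pattern $1,-1,-1,1$. In scenario $k$, the investor has endowment $e_k:=(2k-1)h$ and wealth
$$\xi_k(x):=e_k+\eta_kb\,x_{j(k)}.\tag{23}$$
Thus $x_j$ is a bounded long or short position in a security that pays only in group $j$. The decision set $\mathcal X$ is either $[-1,1]^J$ or $\{-1,1\}^J$. Coordinates beyond the first $D$ have no effect.

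Let $u_0$ be the linear interpolant of $(3t/n-t^2/n^2)/2$ at the nodes $0,2h,\dots,2mh,n$. Define
$$\psi_{\pm1}(s):=\min\{h-|s|,\ h-3b\pm s/2\}\quad\text{for }|s|\le h,$$
and $\psi_{\pm1}(s):=0$ otherwise. For signs $\omega\in\{-1,1\}^D$ and marks $\chi\in\{0,1\}^m$, let
$$u(t):=u_0(t)+\beta\sum_{k=1}^m\chi_k\,\psi_{\omega_{j(k)}\eta_k}(t-e_k).\tag{24}$$
Let $N_j$ be the number of marked scenarios in group $j$, and let $x^*:=(\omega,1,\dots,1)\in\mathcal X$.

The first lemma shows that $x^*$ is optimal and has a small price of perturbation. The second shows that the data reveal little about it.

**Lemma 5.1** *The function (24) belongs to $\mathfrak U$, and*
$$F(x^*,u)-F(x,u)=\frac{\beta b}{2m}\sum_{j=1}^DN_j(1-\omega_jx_j).\tag{25}$$
*If $\sum_jN_j\le2\pi m$, then $f(x^*;u,\epsilon)\ge F(x^*,u)-4\epsilon$ for every $\epsilon\ge0$.*

Proof: On $[-h,h]$, the functions $\psi_{\pm1}$ are concave, vanish at the ends, and have slopes in $[-1,1]$. The slope of $u_0$ drops by $2h/n^2$ between consecutive segments $[e_k-h,e_k+h]$. If $2mh<n$, it drops by at least $h/n^2$ at $2mh$. It is never below $1/(2n)$. Since $\beta\le h/n^2\le1/(2n)$, we have $u\in\mathfrak U$.

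The slope of $u_0$ on segment $k$ is affine in $k$. The pattern $1,-1,-1,1$ therefore makes $F(x,u_0)$ independent of $x$. Moreover, $\psi_1(s)=h-3b+s/2$ on $[-6b,2b]$, and $\psi_{-1}(s)=\psi_1(-s)$. This proves (25).

Let $\nu$ spread the mass $1/m$ of each outcome $\xi_k(x^*)$ uniformly over the nearby grid points. Use those within distance $b$ if $k$ is marked, and those within distance $\lfloor h/2\rfloor$ otherwise. These windows are disjoint, and $u$ is affine on each. They contain at least $\pi h$ and $h$ points, respectively. Hence $\langle\nu,u\rangle=F(x^*,u)$ and
$$\|\nu\|^2\le\frac1{m^2}\Big(\frac{2\pi m}{\pi h}+\frac mh\Big)=\frac3{mh}\le\frac{12}n.\tag{26}$$
For $v\in\mathcal U(u,\epsilon)$, the inequalities of Jensen and Cauchy–Schwarz give
$$F(x^*,v)\ge\langle\nu,v\rangle\ge\langle\nu,u\rangle-\epsilon\sqrt n\,\|\nu\|\ge F(x^*,u)-4\epsilon.\qquad\square$$

**Lemma 5.2** *Draw the signs uniformly and mark each scenario with probability $\pi$, all independently. If $\kappa$ is a sufficiently small absolute constant, then every decision rule $\hat x$, possibly randomized, satisfies $\Pr\{\omega_j\hat x_j\le0\}\ge0.495$ for each $j\le D$.*

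Proof: Take both rounds of answers strictly inside segment $k$, subtract $u_0$, and divide by $\sigma$. Given $\omega$, these vectors are independent for different $k$. The $k$th has the law $Q_{\omega_{j(k)}\eta_k}$, where
$$Q_{\pm1}:=(1-\pi)N(0,\mathrm{Id})+\pi N(\theta_\pm,\mathrm{Id}),$$
and $\theta_\pm$ consists of two copies of $(\beta\psi_{\pm1}(s)/\sigma)_{|s|<h}$. The other answers carry no information about $\omega$.

We have $\|\theta_+\|^2=\|\theta_-\|^2\le4\kappa^2$. The functions $\psi_1$ and $\psi_{-1}$ agree for $|s|\ge6b$ and differ by at most $6b$ elsewhere. Hence $\|\theta_+-\theta_-\|^2\le864\kappa^2\pi^3$.

Let $\phi_\theta$ be the density of $N(\theta,\mathrm{Id})$. The Kullback–Leibler divergence between $Q_1$ and $Q_{-1}$, in either order, is at most their chi-square divergence. Both mixture densities are at least $(1-\pi)\phi_0$, so this is at most
$$\frac{\pi^2}{1-\pi}\int\frac{(\phi_{\theta_+}-\phi_{\theta_-})^2}{\phi_0}=\frac{2\pi^2}{1-\pi}\,e^{\|\theta_+\|^2}\Big(1-e^{-\|\theta_+-\theta_-\|^2/2}\Big)\le C\kappa^2\pi^5.$$

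Changing $\omega_j$ affects $q=\pi^{-5}$ segments. The laws of the data given $\omega_j=1$ and $\omega_j=-1$ therefore have divergence at most $C\kappa^2$. By Pinsker's inequality, their total variation distance is at most $0.01$ when $\kappa$ is small. It follows that $\Pr\{\omega_j\hat x_j\le0\}\ge(1-0.01)/2$. $\square$

**Theorem 5.3** *There is an absolute constant $c_0>0$ with the following property. Suppose that Assumption (A2) holds and $M\ge M_0$, and consider problem (23). For every decision rule $\hat x$, there are $u\in\mathfrak U$ and $x^*\in\mathcal X$ such that*
$$f(x^*;u,\epsilon)\ge F(x^*,u)-4\epsilon\quad\text{for all }\epsilon\ge0,$$
$$\Pr_u\big\{F(\hat x,u)\le F(x^*,u)-5c_0\sigma\epsilon_*\big\}\ge\tfrac13.$$
*In particular, for $\epsilon=c_0\sigma\epsilon_*$, we have $F(\hat x,u)\le V(u,\epsilon)-\epsilon$ with probability at least $1/3$.*

Proof: Draw $(\omega,\chi)$ as in Lemma 5.2. Call group $j$ *lost* if $\omega_j\hat x_j\le0$ and $N_j\ge\pi q/2$. Since $\pi q\ge6^4$, Chebyshev's inequality gives
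$$\Pr\{N_j<\pi q/2\}<0.005,\qquad\Pr\Big\{\sum_jN_j>2\pi m\Big\}<0.001.$$
Each group is thus lost with probability at least $0.49$. The fraction of lost groups lies in $[0,1]$, so it is at least $1/5$ with probability at least $(0.49-0.2)/0.8>0.36$.

By averaging, there is a fixed $(\omega,\chi)$ with $\sum_jN_j\le2\pi m$ for which at least $D/5$ groups are lost with probability at least $1/3$. Lemma 5.1 gives the first claim for this utility. When at least $D/5$ groups are lost, (25) and (22) give
$$F(x^*,u)-F(\hat x,u)\ge\frac{\beta b\pi}{20}\ge\frac{\kappa\sigma\pi^2}{40\sqrt h}\ge\frac{\kappa\sigma}{40}\,n^{-1/2}D^{2/5}m^{1/10}.$$
Since $m\ge M/8$ and $D\ge\min\{J,M\}/(2M_0)$, the right side is at least $5c_0\sigma\epsilon_*$ for an absolute $c_0>0$. The last claim follows from $V(u,\epsilon)\ge f(x^*;u,\epsilon)$. $\square$

For fixed $\sigma$ and large $n$, the deficit $c_0\sigma\epsilon_*$ exceeds $1/n$. Theorems 4.1 and 5.3 therefore determine the optimal tolerance up to a factor of order $(\log n)^{7/5}$. We finish with the consequences for confidence bounds and confidence regions.

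**Corollary 5.4** *Suppose that Assumption (A2) holds and $M\ge M_0$. All lotteries below take at most $K$ values.*

1. *Suppose that each lottery $\xi$ is assigned a statistic $L(\xi)$ with $\Pr_u\{L(\xi)\le\mathbb Eu(\xi)\}\ge0.9$ for all $u\in\mathfrak U$. Then there are $u$ and $\xi$ such that $\min_{v\in\mathcal U(u,\epsilon)}\mathbb Ev(\xi)\ge\mathbb Eu(\xi)-4\epsilon$ for all $\epsilon\ge0$, and yet*
$$\Pr_u\big\{L(\xi)\le\mathbb Eu(\xi)-5c_0\sigma M^{1/10}n^{-1/2}\big\}\ge0.2.$$

2. *Let $\mathcal V\subseteq\mathfrak U$ be computed from the answers alone. Suppose that, for every $u\in\mathfrak U$ and every lottery $\xi$, each of the events*
$$u\in\mathcal V,\qquad\inf_{v\in\mathcal V}\mathbb Ev(\xi)\ge\min_{v\in\mathcal U(u,\epsilon)}\mathbb Ev(\xi)$$
*has probability at least $0.9$ under $u$. Then $\epsilon\ge c_0\sigma\sqrt{M/n}$.*

Proof: For part 1, take $J=1$ and $\mathcal X=\{-1,1\}$, and apply Theorem 5.3 to the rule that selects the larger bound. On the event in that theorem, $\hat x=-x^*$, so $L(\xi(x^*))\le L(\xi(-x^*))$. The latter is at most $F(-x^*,u)$ except with probability $0.1$. Since $1/3-0.1>0.2$, the claim holds for $\xi=\xi(x^*)$.

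For part 2, take $J=\lceil M\rceil$ and $\mathcal X=\{-1,1\}^J$, so that $\epsilon_*=\sqrt{M/n}$. Apply Theorem 5.3 to the maximin rule over $\mathcal V$. With probability at least $0.8$,
$$F(\hat x,u)\ge\inf_{v\in\mathcal V}F(\hat x,v)\ge\inf_{v\in\mathcal V}F(x^*,v)\ge F(x^*,u)-4\epsilon.$$
This event meets the event in Theorem 5.3, so $4\epsilon\ge5c_0\sigma\epsilon_*$. $\square$

**Remark 5.5**

1. The loss in part 1 comes from not knowing the utility. With $\nu$ as in (26), the bound $\langle\nu,y\rangle-\sigma\zeta_{0.1}\|\nu\|$ has coverage at least $0.9$ throughout $\mathfrak U$. At the utility to which it is tuned, its mean shortfall is $O(\sigma n^{-1/2})$. The power $M^{1/10}$ in Remark 3.6 is therefore sharp.

2. Part 2 applies to a least squares region around the answers or around a fitted utility, whenever the region is chosen without regard to the decision problem and contains the true utility with probability at least $0.9$. For $K\ge n^{1/5}$, no such region certifies a tolerance below the order $n^{-2/5}$. For fixed $J$, the tailored set (9) certifies the order $n^{-12/25}(\log n)^{7/5}$.
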